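# A Short Proof of the Strong Convergence of Self-adaptive Inertial Algorithms for Split Variational Inclusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Tan, Qin and Yao proposed four inertial algorithms for a solvable split variational inclusion problem with maximal monotone operators in real Hilbert spaces. We give a short, self-contained proof of their strong convergence. It rests on one inequality for the unsquared distance to the limit, and it needs neither a preliminary bound on the iterates nor an auxiliary lemma on real sequences. The two projection and contraction algorithms are treated under the original hypotheses. For the two algorithms without line search, the published statements fail if the relaxation parameters $\varphi_n\in(0,2)$ are left arbitrary. We prove them when the anchoring weights satisfy $\sigma_n=o(\varphi_n)$ (Mann type) or $\sigma_n=o(\varphi_n(2-\varphi_n))$ (viscosity type, with a contraction). Examples show that $o$ cannot be replaced by $O$ in either condition.

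**Keywords** Split variational inclusion problem · Strong convergence · Inertial method · Viscosity method · Mann method · Projection and contraction method

**Mathematics Subject Classification** 47J25 · 47H05 · 65J15 · 65K15

## 1 Introduction

Let $A:\mathscr H_1\to\mathscr H_2$ be a bounded linear operator between real Hilbert spaces, and let $F_i:\mathscr H_i\to2^{\mathscr H_i}$, $i=1,2$, be maximal monotone. The split variational inclusion problem, which goes back to Moudafi [1], reads

$$\text{find } x^*\in\mathscr H_1 \text{ such that } 0\in F_1(x^*) \text{ and } 0\in F_2(Ax^*). \tag{SVIP}$$

We write $\Omega$ for its solution set and assume throughout that $\Omega\ne\emptyset$. Split feasibility and split minimization problems are special cases.

Byrne et al. [2] showed that the iteration $x_{n+1}=J_{\lambda F_1}(x_n-\gamma A^*(I-J_{\lambda F_2})Ax_n)$ converges weakly to a solution when $0<\gamma<2/\|A\|^2$. Chuang [3] added the inertial term of Alvarez and Attouch [4] and the projection and contraction step of He [5]. Tan, Qin and Yao [6] combined these ideas with the viscosity method [7] or a Mann-type step. They chose $\gamma$ by a line search or by a rule in the style of López et al. [8], so that $\|A\|$ need not be known. Their main results, [6, Theorems 3.1–3.4], assert the strong convergence of the four resulting algorithms.

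Proofs of such results usually have three stages: the iterates are bounded by induction, a recursion is derived for the squared distance to the limit, and a lemma on real sequences is applied. In [6] this is done for each algorithm, using a lemma of Saejung and Yotkaew [9] that descends from Maingé's technique [10]. General results of the same kind were given by Aoyama and Kohsaka [11] for sequences of quasinonexpansive mappings, and by Jaipranop and Saejung [12] for sequences of Halpern type. The shortest complete argument known to us, and the closest to ours, is that of Sulaver [13, Lemmas 2.1 and 2.2]. It concerns iterations without inertia, and it also goes through the three stages.

In this paper the three stages are replaced by one. We look only at the steps that end outside a given ball around the expected limit and fail to reduce the distance by $\varepsilon\sigma_n$, where $\sigma_n$ is the anchoring weight. A single inequality, (3.7) below, shows that there are finitely many such steps. The results are as follows.

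1. Theorems 3.1 and 3.2 of [6] are proved under their original hypotheses. Apart from textbook facts about Hilbert spaces, resolvents and contractions, nothing is quoted.
2. Theorems 3.3 and 3.4 of [6] are proved under an added condition on the parameters $\varphi_n\in(0,2)$, namely $\sigma_n=o(\varphi_n)$ and $\sigma_n=o(\varphi_n(2-\varphi_n))$, respectively. Both conditions hold if $\varphi_n$ is constant or stays in a compact subset of $(0,2)$.
3. Some added condition is unavoidable, because these two theorems are false for arbitrary $\varphi_n\in(0,2)$.

Section 2 collects the facts about resolvents that we use. Section 3 contains the algorithms and the proofs, and Section 4 records two applications. The counterexamples are in Section 5, and Section 6 concludes.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. Fix $\lambda>0$, let $J_{\lambda F}=(I+\lambda F)^{-1}$, and put

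$$R=I-J_{\lambda F_1},\qquad S=I-J_{\lambda F_2},\qquad T=A^*SA .$$

We use the following standard facts [14, Chapter 23]. The maps $R$ and $S$ are single-valued and everywhere defined. Their zero sets are the closed convex sets $F_1^{-1}(0)$ and $F_2^{-1}(0)$. They are firmly nonexpansive:

$$\|Ux-Uy\|^2\le\langle Ux-Uy,\,x-y\rangle\qquad(U=R\text{ or }U=S). \tag{2.1}$$

Consequently $\Omega=\{z: Rz=0,\ SAz=0\}$ is closed and convex, and $T$ is $\|A\|^2$-Lipschitz. Applying (2.1) to the pairs $(x,p)$ and $(Ax,Ap)$ gives

$$\langle Rx,x-p\rangle\ge\|Rx\|^2,\qquad \langle Tx,x-p\rangle\ge\|SAx\|^2\qquad(x\in\mathscr H_1,\ p\in\Omega). \tag{2.2}$$

If $f:\mathscr H_1\to\mathscr H_1$ is a contraction, then so is $P_\Omega\circ f$, where $P_\Omega$ is the metric projection. It therefore has a unique fixed point $p$, and the characterization of the projection [14, Chapter 3] gives

$$\langle f(p)-p,\,z-p\rangle\le0\qquad(z\in\Omega). \tag{2.3}$$

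The next lemma is a case of the classical demiclosedness principle.

**Lemma 2.1** *If $w_n\rightharpoonup z$, $q_n\rightharpoonup z$, $Rw_n\to0$ and $SAq_n\to0$, then $z\in\Omega$.*

*Proof* Let $n\to\infty$ in (2.1) for the pairs $(w_n,z)$ and $(Aq_n,Az)$. This gives $\|Rz\|^2\le0$ and $\|SAz\|^2\le0$. □

## 3 Main Results

The conditions below are those of [6], with the same labels.

- **(C1)** $\Omega\neq\emptyset$.
- **(C2)** $F_1$ and $F_2$ are maximal monotone, and $A$ is bounded and linear.
- **(C3)** $\sigma_n\in(0,1)$, $\sigma_n\to0$, $\sum_n\sigma_n=\infty$, $\varpi_n>0$ and $\varpi_n/\sigma_n\to0$.
- **(C4)** $f:\mathscr H_1\to\mathscr H_1$ is a contraction with constant $\rho\in[0,1)$.
- **(C5)** There are $a,b$ with $0<a<\tau_n<b\le1-\sigma_n$ for all $n$.

Each algorithm starts from arbitrary $x_0,x_1\in\mathscr H_1$ and $\vartheta>0$, and begins its $n$th iteration with

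$$u_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad
\vartheta_n=\begin{cases}\min\{\varpi_n/\|x_n-x_{n-1}\|,\ \vartheta\},& x_n\ne x_{n-1},\\ \vartheta,&\text{otherwise.}\end{cases} \tag{3.1}$$

The convergence proofs use only that $\|u_n-x_n\|\le\varpi_n$. Each algorithm then computes a point $g_n$ from $u_n$. For a given $p\in\Omega$ we write

$$D_n=\|u_n-p\|^2-\|g_n-p\|^2 .$$

We say that a sequence $\{y_n\}$ has **property (P)** at $p$ if the following two statements hold.

- $\|y_n-p\|\le\|u_n-p\|$ for all $n$.
- Along every subsequence on which $u_n\rightharpoonup z$ and $\|u_n-p\|^2-\|y_n-p\|^2=O(\sigma_n)$, we have $y_n-u_n\to0$ and $z\in\Omega$.

### 3.1 The Algorithm 3.1

---

**Algorithm 3.1** (viscosity type, with projection and contraction [6])

**Initialization:** Choose $\zeta>0$, $\chi,\delta\in(0,1)$ and $\kappa\in(0,2)$.

**Step 1.** Compute $u_n$ by (3.1).

**Step 2.** Put $w_n=u_n-\gamma_nTu_n$ and $q_n=J_{\lambda F_1}w_n$, where $\gamma_n$ is the first of the numbers $\zeta,\zeta\chi,\zeta\chi^2,\dots$ for which

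$$\gamma_n\|Tu_n-Tq_n\|\le\delta\|u_n-q_n\|. \tag{3.2}$$

**Step 3.** Put $g_n=u_n-\kappa\mu_nc_n$, where

$$d_n=u_n-q_n,\qquad c_n=d_n-\gamma_n(Tu_n-Tq_n),\qquad \mu_n=\langle c_n,d_n\rangle/\|c_n\|^2,$$

with $\mu_n=1$ if $c_n=0$.

**Step 4.** Put $x_{n+1}=\sigma_nf(x_n)+(1-\sigma_n)g_n$.

---

**Remark 3.1**

(i) Every trial step $\gamma$ with $\gamma\|A\|^2\le\delta$ satisfies (3.2). Hence the search ends, and $\gamma_n\in[\zeta\chi^m,\zeta]$ for a fixed integer $m$.

(ii) In [6] the algorithm stops if $u_n=q_n$. We let it continue, so every infinite run of the original algorithm is covered. If it does stop, then $d_n=c_n=0$. Relations (3.3) and (3.4) below then give $SAq_n=0$, $Rw_n=0$ and $w_n=q_n$, so $q_n\in\Omega$.

**Lemma 3.1** *Suppose that (C1)–(C3) hold, and let $g_n$ be obtained from $u_n$ by Steps 2 and 3. Then $\{g_n\}$ has property (P) at every $p\in\Omega$.*

*Proof* We omit the index $n$. Since $q=w-Rw$, we have $d=Rw+\gamma Tu$, and so

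$$c=Rw+\gamma Tq. \tag{3.3}$$

By (2.2), $\langle Rw,q-p\rangle=\langle Rw,w-p\rangle-\|Rw\|^2\ge0$, and therefore

$$\langle c,q-p\rangle\ge\gamma\|SAq\|^2. \tag{3.4}$$

Rule (3.2) says that $\|c-d\|\le\delta\|d\|$. Squaring gives $2\langle c,d\rangle\ge\|c\|^2+(1-\delta^2)\|d\|^2$, and in particular $\mu\ge1/2$. Using $\mu\|c\|^2=\langle c,d\rangle$ and $u-p=d+(q-p)$, we obtain

$$\begin{aligned}
D&=\kappa\mu\big[(2-\kappa)\langle c,d\rangle+2\langle c,q-p\rangle\big]\\
&\ge\frac{\kappa(2-\kappa)}4\big(\|c\|^2+(1-\delta^2)\|d\|^2\big)+\kappa\gamma\|SAq\|^2\ \ge0.
\end{aligned} \tag{3.5}$$

Now take a subsequence on which $u\rightharpoonup z$ and $D=O(\sigma)$. By (3.5) and Remark 3.1(i), the vectors $c$, $d$ and $SAq$ tend to $0$. Hence $\|g-u\|=\kappa\mu\|c\|\le\kappa\|d\|\to0$, and $Rw\to0$ by (3.3). Both $q=u-d$ and $w=q+Rw$ converge weakly to $z$, so $z\in\Omega$ by Lemma 2.1. □

The following lemma is the core of the paper and serves all four algorithms.

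**Lemma 3.2** *Suppose that (C1)–(C4) hold, and let $p=P_\Omega f(p)$. Suppose that*

$$x_{n+1}=\sigma_nf(x_n)+(1-\sigma_n)y_n,\qquad\|u_n-x_n\|\le\varpi_n,$$

*where $\{y_n\}$ has property (P) at $p$. Then $x_n\to p$.*

*Proof* Put $s_n=\|x_n-p\|$, $v=f(p)-p$ and $\Delta_n=\|u_n-p\|-\|y_n-p\|\ge0$. Fix $\varepsilon>0$ and let $r=2\varepsilon/(1-\rho)$.

**Claim 1.** For all large $n$,

$$s_{n+1}\le\max\{r,\ s_n-\varepsilon\sigma_n\}. \tag{3.6}$$

Suppose that (3.6) fails on an infinite set of indices, and consider only $n$ in this set. Then $s_{n+1}>r$, and both $s_n$ and $\|u_n-p\|$ are at most $s_{n+1}+\varepsilon\sigma_n+\varpi_n$. Take the inner product of

$$x_{n+1}-p=\sigma_nv+\sigma_n\big(f(x_n)-f(p)\big)+(1-\sigma_n)(y_n-p)$$

with the unit vector $e_n=(x_{n+1}-p)/s_{n+1}$. This gives

$$s_{n+1}\le\sigma_n\langle v,e_n\rangle+(\rho\sigma_n+1-\sigma_n)(s_{n+1}+\varepsilon\sigma_n+\varpi_n)-(1-\sigma_n)\Delta_n,$$

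and hence

$$(1-\rho)s_{n+1}+(1-\sigma_n)\frac{\Delta_n}{\sigma_n}\ \le\ \langle v,e_n\rangle+\varepsilon+\frac{\varpi_n}{\sigma_n}. \tag{3.7}$$

The right side is bounded, so $s_{n+1}$ is bounded and $\Delta_n=O(\sigma_n)$. Thus $x_n$, $f(x_n)$ and $u_n$ are bounded on our index set, and

$$\|u_n-p\|^2-\|y_n-p\|^2\le2\|u_n-p\|\Delta_n=O(\sigma_n).$$

Pass to a subsequence on which $u_n\rightharpoonup z$. By (P), $z\in\Omega$ and $y_n\rightharpoonup z$, so $x_{n+1}\rightharpoonup z$ as well. From (2.3) and $s_{n+1}>r$ we get $\limsup\langle v,e_n\rangle\le0$. The right side of (3.7) therefore has upper limit at most $\varepsilon$, while the left side exceeds $(1-\rho)r=2\varepsilon$. This is a contradiction.

**Claim 2.** $s_n\le r$ for all large $n$.

Since $\sum_n\sigma_n=\infty$, the inequality $s_{n+1}\le s_n-\varepsilon\sigma_n$ cannot hold for all large $n$. So (3.6) gives $s_n\le r$ for arbitrarily large $n$, and (3.6) preserves this bound from then on.

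As $\varepsilon$ was arbitrary, $s_n\to0$. □

**Theorem 3.1** *Under (C1)–(C4), the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to the point $p=P_\Omega f(p)$.*

*Proof* By Lemma 3.1, Lemma 3.2 applies with $y_n=g_n$. □

### 3.2 The Algorithm 3.2

---

**Algorithm 3.2** (Mann type, with projection and contraction [6])

Perform Steps 1–3 of Algorithm 3.1 and put $x_{n+1}=(1-\sigma_n-\tau_n)u_n+\tau_ng_n$.

---

This update is a viscosity step with $f=0$. Indeed, let

$$t_n=\frac{\tau_n}{1-\sigma_n}\in(a,1),\qquad y_n=(1-t_n)u_n+t_ng_n .$$

Then $x_{n+1}=(1-\sigma_n)y_n$ and $\|y_n-u_n\|\le\|g_n-u_n\|$. Expanding the square gives

$$\|u_n-p\|^2-\|y_n-p\|^2=t_nD_n+t_n(1-t_n)\|g_n-u_n\|^2. \tag{3.8}$$

**Theorem 3.2** *Under (C1)–(C3) and (C5), the sequence $\{x_n\}$ of Algorithm 3.2 converges in norm to $p=P_\Omega(0)$, the solution of least norm.*

*Proof* By Lemma 3.1, $\{g_n\}$ has property (P). The left side of (3.8) is at least $aD_n\ge0$, so $\{y_n\}$ inherits (P). Apply Lemma 3.2 with $f=0$. □

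### 3.3 The Algorithm 3.3

---

**Algorithm 3.3** (Mann type, without line search [6])

Choose $\varphi_n\in(0,2)$. Compute $u_n$ by (3.1), and put

$$w_n=u_n-\gamma_nTu_n,\qquad g_n=J_{\lambda F_1}w_n,\qquad
\gamma_n=\begin{cases}\varphi_n\|SAu_n\|^2/\|Tu_n\|^2,&Tu_n\ne0,\\0,&\text{otherwise.}\end{cases} \tag{3.9}$$

Then put $x_{n+1}=(1-\sigma_n-\tau_n)u_n+\tau_ng_n$.

---

Let $h_n=\|SAu_n\|^2/\|Tu_n\|$ if $Tu_n\neq0$, and $h_n=0$ otherwise.

**Lemma 3.3** *Suppose that (C1) and (C2) hold, and let $g_n$ be given by (3.9). Then $\|w_n-u_n\|=\varphi_nh_n$ and, for every $p\in\Omega$,*

$$D_n\ge\varphi_n(2-\varphi_n)h_n^2+\|Rw_n\|^2. \tag{3.10}$$

*Along any subsequence on which $u_n\rightharpoonup z$, $D_n\to0$ and $h_n\to0$, we have $g_n-u_n\to0$ and $z\in\Omega$.*

*Proof* We omit the index $n$. If $Tu=0$, then $SAu=0$ by (2.2). Using also $\|Tu\|\le\|A\|\|SAu\|$, we have in all cases

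$$\|w-u\|=\varphi h,\qquad\gamma\|SAu\|^2=\varphi h^2,\qquad\|SAu\|\le\|A\|h.$$

Since $g=w-Rw$, the two inequalities in (2.2) give

$$\|g-p\|^2+\|Rw\|^2\le\|w-p\|^2\le\|u-p\|^2-2\varphi h^2+\varphi^2h^2,$$

which is (3.10). Along the stated subsequence, $Rw$, $w-u$ and $SAu$ tend to $0$. Hence $g-u\to0$, and $z\in\Omega$ by Lemma 2.1. □

**Theorem 3.3** *Suppose that (C1)–(C3) and (C5) hold and that $\sigma_n/\varphi_n\to0$. Then the sequence $\{x_n\}$ of Algorithm 3.3 converges in norm to $p=P_\Omega(0)$.*

*Proof* Define $t_n$ and $y_n$ as in Section 3.2. By Lemma 3.2 with $f=0$, it suffices to check (P) for $\{y_n\}$. The left side of (3.8) is nonnegative by (3.10). Take a subsequence on which it is $O(\sigma_n)$ and $u_n\rightharpoonup z$.

Since $t_n>a$ and $\limsup t_n\le b<1$, both $D_n$ and $\|g_n-u_n\|^2$ are $O(\sigma_n)$. Also $\varphi_nh_n=\|w_n-u_n\|\le\|Rw_n\|+\|g_n-u_n\|$. Thus (3.10) yields

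$$2\varphi_nh_n^2=\varphi_n(2-\varphi_n)h_n^2+(\varphi_nh_n)^2=O(\sigma_n).$$

Hence $h_n\to0$, and Lemma 3.3 gives $y_n-u_n\to0$ and $z\in\Omega$. □

### 3.4 The Algorithm 3.4

---

**Algorithm 3.4** (viscosity type, without line search [6])

Choose $\varphi_n\in(0,2)$. Compute $u_n$ by (3.1) and $g_n$ by (3.9), and put $x_{n+1}=\sigma_nf(x_n)+(1-\sigma_n)g_n$.

---

**Theorem 3.4** *Suppose that (C1)–(C4) hold and that $\sigma_n/(\varphi_n(2-\varphi_n))\to0$. Then the sequence $\{x_n\}$ of Algorithm 3.4 converges in norm to the point $p=P_\Omega f(p)$.*

*Proof* By (3.10), $D_n\ge0$, and $h_n\to0$ along any subsequence on which $D_n=O(\sigma_n)$. So $\{g_n\}$ has property (P) by Lemma 3.3, and Lemma 3.2 applies. □

The statement of [6, Theorem 3.4] lists (C5) in place of (C4). We read this as a misprint, since the algorithm involves $f$ and does not involve $\tau_n$.

**Remark 3.2** We indicate what is borrowed and what is simplified.

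(i) The inequalities (3.5) and (3.10) are forms of the usual estimates for these steps [5, 6, 8]. Property (P) is a version, for a single sequence, of the strong quasinonexpansiveness and demiclosedness hypotheses in [11]; see also [12].

(ii) Examining only the indices at which the distance fails to decrease is an idea of Maingé [10], developed in [9]. The test $D_n=O(\sigma_n)$, ratio conditions for vanishing steps, and scalar examples like Example 5.1 appear in Sulaver [13, Lemma 2.2, Theorem 4.1, Proposition 5.5]. That paper also allows exceptional indices of finite total weight, which we do not consider. The reasoning in Claim 2 is familiar; compare Suzuki [15].

(iii) The simplification in Lemma 3.2 comes from writing (3.7) in unsquared norms, and only at the indices where (3.6) fails. Its first term then supplies boundedness, its second term supplies the small decrease required by (P), and its right side supplies the contradiction. The inertial term costs one triangle inequality. The induction for boundedness, the squared recursion and the scalar lemma used in [6] and [13] all drop out.

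(iv) Lemma 3.1 keeps the term $\gamma\|SAq\|^2$ that is discarded in [6, Lemma 3.2]. Together with (3.3), this makes the separate argument of [6, Lemma 3.3] unnecessary.

## 4 Applications

### 4.1 Application to Split Feasibility Problems

Let $C\subset\mathscr H_1$ and $Q\subset\mathscr H_2$ be nonempty, closed and convex. Their normal cone operators are maximal monotone, with resolvents $P_C$ and $P_Q$. Taking these as $F_1$ and $F_2$ gives the following result.

**Corollary 4.1** *Suppose that $\Omega=C\cap A^{-1}(Q)\ne\emptyset$. Under their respective conditions on $f$ and the parameters, Theorems 3.1–3.4 hold with $J_{\lambda F_1}=P_C$ and $J_{\lambda F_2}=P_Q$.*

### 4.2 Application to Split Minimization Problems

Let $\psi_i:\mathscr H_i\to(-\infty,+\infty]$, $i=1,2$, be proper, convex and lower semicontinuous. Then $F_i=\partial\psi_i$ is maximal monotone, with resolvent $\operatorname{prox}_{\lambda\psi_i}$.

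**Corollary 4.2** *Suppose that $\Omega=\operatorname{argmin}\psi_1\cap A^{-1}(\operatorname{argmin}\psi_2)\ne\emptyset$. Under their respective conditions on $f$ and the parameters, Theorems 3.1–3.4 hold with $J_{\lambda F_i}=\operatorname{prox}_{\lambda\psi_i}$.*

## 5 Examples

We show that the conditions on $\varphi_n$ in Theorems 3.3 and 3.4 cannot be omitted. In both examples, $\mathscr H_1=\mathscr H_2=\mathbb R$, $A=I$, $F_1=0$, $f=0$, $\varpi_n=\sigma_n^2$, and $F_2$ is the normal cone operator of $\{1\}$. Then $\Omega=\{1\}$, and (3.9) becomes

$$g_n=u_n+\varphi_n(1-u_n).$$

**Example 5.1** Let $\sigma_n=1/(n+3)$ and $x_0=x_1=1/2$. In Algorithm 3.3 take $\tau_n=1/2$ and $\varphi_n=2\sigma_n$; then (C5) holds with $a=1/4$ and $b=2/3$. In Algorithm 3.4 take $\varphi_n=\sigma_n/(1-\sigma_n)$. In both cases

$$x_{n+1}=(1-\sigma_n)u_n+\sigma_n(1-u_n).$$

By induction, $x_n=u_n=1/2\notin\Omega$ for all $n\geq1$. Thus Theorems 3.3 and 3.4 of [6] fail for arbitrary $\varphi_n\in(0,2)$. The ratios $\sigma_n/\varphi_n$ and $\sigma_n/(\varphi_n(2-\varphi_n))$ are bounded here, so boundedness of these ratios is not enough.

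**Example 5.2** For Algorithm 3.4, even $\inf_n\varphi_n>0$ is not enough. Let

$$\eta_k=\frac1{k+8},\qquad\sigma_{2k-1}=4\eta_k,\qquad\sigma_{2k}=\eta_k,\qquad\varphi_n=2-\sigma_n,$$

and start from $x_0=7/8$ and $x_1=9/8$. Then $1-x_{n+1}=\sigma_n-(1-\sigma_n)^2(1-u_n)$.

Put $a_n=(-1)^n(1-x_n)$, so that $a_0=a_1=1/8$. If $a_{n-1},a_n\ge0$, then $(-1)^n(1-u_n)=a_n+\vartheta_n(a_n+a_{n-1})\ge a_n$, and hence

$$a_{n+1}\ge(-1)^{n+1}\sigma_n+(1-2\sigma_n)a_n.$$

So $a_{2k-2},a_{2k-1}\ge1/8$ implies

$$a_{2k}\ge\tfrac18+3\eta_k,\qquad a_{2k+1}\ge\tfrac18+\eta_k\left(\tfrac74-6\eta_k\right)\ge\tfrac18.$$

Therefore $|x_n-1|\ge1/8$ for all $n$.

## 6 The Conclusion

The strong convergence of the four algorithms of Tan, Qin and Yao follows from one estimate for each inner step and the single inequality (3.7). For the two projection and contraction algorithms, the original hypotheses suffice. For the other two, we proved convergence when $\sigma_n=o(\varphi_n)$ and $\sigma_n=o(\varphi_n(2-\varphi_n))$, respectively, and showed that these conditions can be neither dropped nor weakened from $o$ to $O$.
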